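# Exact Minimax Estimation of Weak Factors with Arbitrarily Distributed Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how accurately weak factors can be estimated when nothing is assumed about the sparsity of their loadings. The panel has $N$ series, $T\approx N^\tau$ periods, and a fixed, known number $r$ of factors. Factors and errors are short-memory sub-Gaussian linear processes. The errors may be heteroskedastic and serially and cross-sectionally dependent, subject to a known bound on their spectrum. The loadings are independent draws from an arbitrary bounded law, which may change with $N$. We define the *effective strength matrix* $J$ as $N$ times the second moment of the posterior mean of a loading. If the smallest eigenvalue of $J$ exceeds a power of $\log N$, the minimax squared error for the factor $a'f_t$ is $a'J^{-1}a$, in probability and with leading constant one. If that eigenvalue is bounded, the factor space cannot be estimated consistently. The bound is attained without knowing the law when $r\le2$, and for every $r$ over a nonparametric class that includes rotated sparse and group structures. For large $r$, adaptation to all laws can be impossible. Our estimator uses exhaustive search.

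**Keywords.** Weak factor models, Effective factor strength, Minimax bound, Empirical Bayes, Sparse loadings, Dependent errors.

## 1 Introduction

The approximate factor model of Chamberlain and Rothschild (1983) describes a large panel by a few latent variables. When every factor affects most series, principal components (PC) estimate the factors as if the loadings were known, provided the panel is long enough (Bai, 2003). Many economic factors are much less pervasive, and PC can then fail (Onatski, 2012). A natural response is to exploit structure in the loadings. This paper measures how much that can achieve.

### 1.1 Weak factors, sparsity, and effective strength

Consider

$$x_{ti}=b_i'f_t+e_{ti},\qquad i=1,\dots,N,\quad t=1,\dots,T,\tag{1}$$

where $f_t\in\mathbb R^r$, $\mathbb E f_tf_t'=I$, and $T=\lfloor N^\tau\rfloor$ for some $\tau>0$. Let the loadings $b_i$ be drawn from a law $G$ that may depend on $N$. Factor strength is usually measured by the eigenvalues $N^{\alpha_1}\ge\dots\ge N^{\alpha_r}$ of $\Lambda=N\,\mathbb E\,bb'$.

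Uematsu and Yamagata (2023), hereafter UY, link $\alpha_k$ to the number of nonzero loadings on factor $k$. They obtain a smaller error bound for an $\ell_1$-penalized estimator than for PC. Their theory needs exact zeros in the PC rotation, so it excludes approximately sparse and thinly spread loadings. They also note that a proper comparison of estimators needs a lower bound, which they leave open. The underlying question is which feature of the loadings governs the accuracy with which the factors can be estimated.

Normalize the noise level to one. If the factors were observed and the errors were white noise, regression would reveal each loading with error variance about $1/T$. Accordingly, let $b\sim G$ and $z\sim N(0,I_r)$ be independent, and define

$$J=N\,\mathbb E\big[\,\mathbb E(b\mid y)\,\mathbb E(b\mid y)'\,\big],\qquad y=\sqrt T\,b+z.\tag{2}$$

We call $J$ the *effective strength matrix*. It counts only the part of the loadings that $T$ periods can reveal. Its eigenvalues do not depend on the rotation of the standardized factors. We show that $J^{-1}$ is the minimax error matrix.

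### 1.2 An example

Let $r=1$ and $\tau=1/4$. Suppose that a loading equals $\pm(2\rho\log N/T)^{1/2}$, with a random sign, with probability $N^{-1/2}$, and is zero otherwise. For every $\rho>0$, about $N^{1/2}$ loadings are nonzero and $\Lambda=N^{1/4+o(1)}$.

For $\rho<1/8$, no estimator of the factor is consistent. For $\rho\ge1/2$, the factor can be estimated with squared error $N^{-1/4+o(1)}$, as with known loadings (Corollary 1 and Proposition 3). Tripling the loadings can therefore turn an impossible problem into an easy one without changing the sparsity or the exponent $\alpha_1$.

### 1.3 Contributions

We use the same type of linear processes as UY, and take the loadings to be i.i.d. and bounded.

1. **A lower bound for every loading law.** Even when $G$ is known, no estimator of $a'f_t$ improves on the squared error $a'(I+J)^{-1}a$ under Gaussian white noise (Theorem 1).
2. **A matching estimator.** If $\lambda_{\min}(J)$ exceeds a power of $\log N$, our estimator has squared error at most $(1+o(1))a'J^{-1}a$ for all $a$ simultaneously (Theorem 3). Apart from the spectral bound, it knows nothing about the error law. There is no restriction on $\tau$ or on the gaps between strengths, provided the lag coefficients decay fast enough.
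3. **Adaptation.** For $r\le2$, one estimator achieves this for all such $G$. For general $r$, one estimator achieves it over a large nonparametric class (Proposition 1). Some restriction is unavoidable when $\tau<1$ and $r$ is large (Proposition 2).
4. **The value of sparsity.** If $\alpha_r>0$ and $\alpha_r+\tau>1$, sparsity gives no first-order gain in the minimax error for the factor space. This region contains the one covered by UY's error bounds. When $\alpha_r+\tau<1$, the shape of $G$ can decide whether consistent estimation is possible (Section 4.4).

The main difficulty is that $J$ may be smaller than $\Lambda$ by a power of $N$. Ordinary approximation errors, such as those from a central limit theorem, could then exceed the whole signal. We control them through a reverse Poincaré inequality for posterior means that is uniform in $G$ (Lemma 1).

### 1.4 Related work

Bai and Ng (2023) and Fan, Yan and Zheng (2024) analyze PC for weak factors, essentially in the region $\alpha_r+\tau>1$. Wei and Zhang (2024) study PC with sparse loadings when $\alpha_r>1/2$. Iwakura and Okui (2014) derive efficiency bounds in a setting where not knowing the loadings has no cost. For i.i.d. noise, Cai and Zhang (2018) give minimax rates in the worst case over loadings of a given strength.

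The closest results concern Bayesian low-rank estimation in i.i.d. Gaussian noise. Miolane (2017) treats proportional $N$ and $T$. In that regime, Zhong, Su and Fan (2022) learn the prior by empirical Bayes, and the second moment in (2) appears in their state evolution. Montanari and Wu (2022) allow $N/T\to\infty$. These papers cover bounded signal-to-noise ratios, where we give only a lower bound. However, they fix the prior up to scale, and Montanari and Wu point out that this excludes sublinear sparsity. Particular sparse priors are studied by Jin, Ke and Wang (2017) and by Barbier, Macris and Rush (2020). In fixed dimension, posterior means enter the efficient score of errors-in-variables models (Bickel and Ritov, 1987).

The form of (2) thus has precedents. To our knowledge, what is new is that it gives the exact minimax error uniformly over loading laws that vary with $N$, under dependent non-Gaussian errors, and adaptively.

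We also borrow several techniques. The lower bound is a variant of the van Trees argument (Gill and Levit, 1995). The estimator uses cross-sectional projections, as in Fan and Liao (2022), and splitting over time, as in Anatolyev and Mikusheva (2022). Lemma 1 is in the spirit of the derivative bounds of Jiang and Zhang (2009). Proposition 1 uses the moment matching of Ghosal and van der Vaart (2001). The calibration in Section 1.2 is that of Donoho and Jin (2004).

### 1.5 Organization and notational remarks

Section 2 defines the model and the loss, Section 3 the estimator, and Section 4 states the results. Section 5 concludes. Proofs are in the Supplementary Material.

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\preceq$ for the semidefinite order. $P_W$ is the orthogonal projector on a subspace $W$, or on the column space of a matrix $W$. The standard normal density is $\phi$, and $D^\beta$ is a partial derivative with multi-index $\beta$. Throughout,

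$$L=\log N,\qquad M=\lceil L^{2r+6}\rceil,\qquad n=\lfloor T/M\rfloor,\qquad \omega=(NT)^{-3},\qquad p_0=\omega^2T^{-r},$$

and $N$ is large. Constants in $\lesssim$ depend only on $r$, $\tau$ and the constants in the assumptions. "With high probability" (w.h.p.) means with probability tending to one. Limits are uniform over the models considered.

## 2 Weak Factor Models with a General Loading Law

Write (1) as $X=FB'+E$, where $X$ is $T\times N$. Only the column space of $F$ is identified. For an estimator $\widehat F\in\mathbb R^{T\times r}$ and $a\in\mathbb R^r$, we therefore use the loss

$$\mathcal L(a)=T^{-1}\|(I-P_{\widehat F})Fa\|^2.$$

This is the mean squared residual from regressing $a'f_t$ on the estimated factors. Varying $a$ separates strong from weak directions. We call $\widehat F$ *consistent* if $\sup_{\|a\|=1}\mathcal L(a)\to0$ in probability. Unlike the loss in UY, $\mathcal L$ does not ask the estimator to recover a particular rotation.

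Let $J(s)$ denote (2) with $y=\sqrt s\,b+z$, so that $J=J(T)$.

## 3 Estimation

The estimator builds many candidate loading matrices on part of the sample. It keeps the useful ones and projects fresh observations on them.

First add independent $N(0,T^{-2})$ noise to every observation, and call the result $X$ again. Divide the periods into $M$ consecutive blocks of length $n$ or $n+1$. Let $X_j$ and $F_j$ be the rows in block $j$.

For each $j$, fix a *validation block* $v(j)$ and a *calibration block* $c(j)$ whose indices are at distance at least two from each other, from $1$, and from $j$. The *training set* $A(j)$ consists of all blocks at distance at least two from each of $1,j,v(j),c(j)$. It omits at most twelve blocks.

### 3.1 Aggregation of candidate loadings

A *library* $\mathcal W_j$ is a finite set of $N\times r$ matrices computed from the data in $A(j)$ and $c(j)$ and from independent random numbers. Suppose that $\log|\mathcal W_j|\le K$ for a nonrandom $K\ge T$, and put $\eta=L^2(K/n)^{1/2}$.

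**Step 1.** For each $j$, let $Y=n^{-1/2}X_{v(j)}$ and start from $\mathcal S=\{0\}\subset\mathbb R^N$. If some $W\in\mathcal W_j$ and some unit vector $u$ satisfy

$$\|P_WY'u\|>(1+L^{-1})\|P_{\mathcal S}Y'u\|+\eta,\tag{3}$$

add the columns of the first such $W$ to $\mathcal S$. Repeat until (3) has no solution or $\lceil L^3\rceil$ additions have been made. Let $P_j$ be the projector on the final $\mathcal S$.

**Step 2.** Let $Z$ be $\sqrt n$ times the $r$ leading left singular vectors of $X_1P_1$, and let $\widehat B=X_1'Z/n$. For $t$ in block $j$, set

$$\hat f_t=(\widehat B'P_j\widehat B)^{-1}\widehat B'P_jx_t,\tag{4}$$

with a generalized inverse if needed. Using the same $\widehat B$ in every block gives all the $\hat f_t$ a common rotation.

### 3.2 The empirical Bayes library

Let $\kappa^2=T(1-20/M)$. For a law $G$, define

$$p_G(y)=\int\phi(y-\kappa b)\,dG(b),\qquad q_G(y)=\int b\,\phi(y-\kappa b)\,dG(b),\qquad m_G=q_G/p_G.$$

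Call a class $\mathcal G$ of laws *admissible* if it has a subset $\mathcal G_0$ with $\log|\mathcal G_0|\le TL^4$ such that every $G\in\mathcal G$ has some $G'\in\mathcal G_0$ with

$$\sup_y\big(|p_G(y)-p_{G'}(y)|+\|q_G(y)-q_{G'}(y)\|\big)\le\omega p_0.\tag{5}$$

Every singleton is admissible. Section 4.3 gives nonparametric examples.

Fix $j$, and let $x_{A,i}$ and $x_{c,i}$ be series $i$ on the training set and the calibration block. Take matrices $V$ and $Q$ with $r$ columns, whose rows are indexed by these two sets of periods, respectively. Put

$$\hat e_i=(I-QQ')x_{c,i},\qquad \hat\gamma_i(\ell)=n^{-1}\sum_t\hat e_{ti}\hat e_{t+\ell,i}.$$

Let $\widehat\Gamma_i$ have entries $\hat\gamma_i(|t-s|)\,1\{|t-s|\le T^{1/8}\}$ for $t,s\in A(j)$. With independent $\xi_i\sim N(0,I_r)$, define

$$y_i(V,Q)=V'x_{A,i}+(I-V'\widehat\Gamma_iV)_+^{1/2}\xi_i,\tag{6}$$

where $(\cdot)_+$ is the positive part of a symmetric matrix. The first term is a trial estimate of the loading. The second raises the noise in all series to a common level.

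The library consists of the matrices with rows $m_{G'}(y_i(V,Q))'$. Here $G'$ ranges over $\mathcal G_0$, and the entries of $V$ and $Q$ range over $\omega^4\mathbb Z\cap[-1,1]$. We take $K=2TL^4$ and call the resulting estimator $\widehat F_{\mathcal G}$.

## 4 Theory

Fix $r$, $\tau>0$, $\nu\ge\max(1,1/\tau)$ and $C_0\ge2$. A random variable is *standard* if it has mean zero, variance one, and sub-Gaussian norm at most $C_0$. The matrices $F$, $B$ and $E$ are mutually independent.

**Assumption 1 (Latent factors).** $f_t=\sum_{\ell\ge0}\Psi_\ell u_{t-\ell}$, where the entries of the $u_t$ are i.i.d. standard, $\mathbb Ef_tf_t'=I$, and $\|\Psi_\ell\|\le C_0(1+\ell)^{-\nu-2}$.

**Assumption 2 (Factor loadings).** The $b_i$ are i.i.d. from a law $G$ on $\{b:\|b\|\le C_0\}$.

**Assumption 3 (Idiosyncratic errors).** $e_t=\sum_{\ell\ge0}\Phi_\ell\varepsilon_{t-\ell}$, where the entries of the $\varepsilon_t\in\mathbb R^N$ are i.i.d. standard, $\|\Phi_\ell\|\le C_0(1+\ell)^{-\nu-2}$, and $\sup_{|w|=1}\|\sum_\ell\Phi_\ell w^\ell\|\le1$.

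The last inequality normalizes a known upper bound on the noise level to one. The *white Gaussian model*, in which all entries of $F$ and $E$ are independent $N(0,1)$, satisfies Assumptions 1 and 3.

### 4.1 Lower bound

**Theorem 1.** *Consider the white Gaussian model under Assumption 2. For every estimator, possibly randomized and depending on $G$, every unit vector $a$, and every fixed $u\in(0,1)$,*

$$\mathbb E\,\mathcal L(a)\ge(1-o(1))\,a'(I+J)^{-1}a,\qquad \mathbb P\big(\mathcal L(a)\le u\,a'(I+J)^{-1}a\big)\le u+o(1).$$

No strength condition is needed here.

### 4.2 Estimation error bound

The aggregation step does as well as the best candidate in the library.

**Theorem 2 (Aggregation).** *Let Assumptions 1 and 3 hold, and let $B$, random or not, have rows of norm at most $C_0$. Let $J_0$ be a nonrandom symmetric matrix with $\lambda_{\min}(J_0)/\eta^2\to\infty$. Suppose that w.h.p. every library $\mathcal W_j$ contains some $W$ with $B'P_WB\succeq J_0$. Then w.h.p. the estimator (4) satisfies $\mathcal L(a)\le(1+o(1))a'J_0^{-1}a$ for all $a$.*

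The empirical Bayes library contains a candidate that meets the lower bound.

**Theorem 3 (Attainment).** *Let Assumptions 1–3 hold, and let $\mathcal G$ be an admissible class of laws satisfying Assumption 2. Uniformly over $G\in\mathcal G$ with*

$$\lambda_{\min}(J)\ge(\log N)^{4r+25},\tag{7}$$

*the estimator $\widehat F_{\mathcal G}$ satisfies, w.h.p.,*

$$\mathcal L(a)\le(1+o(1))\,a'J^{-1}a\qquad\text{for all }a\in\mathbb R^r.$$

Taking $\mathcal G=\{G\}$ and using Theorem 1 gives the main conclusion.

**Corollary 1 (Exact minimax error).** *Take any sequence of laws satisfying Assumption 2.*

*(a) Suppose (7) holds, and let $a$ be a unit vector. For each fixed $u>1$, some estimator achieves $\mathcal L(a)\le u\,a'J^{-1}a$ w.h.p., uniformly over Assumptions 1 and 3. For each fixed $u<1$, none does.*

*(b) If $\lambda_{\min}(J)=O(1)$, no estimator is consistent in the white Gaussian model.*

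**Remark 1.** The power in (7) is not optimized, and we do not settle the range between bounded and polylogarithmic $\lambda_{\min}(J)$. On the scale of exponents there is no gap: if $\lambda_{\min}(J)=N^{\alpha^*+o(1)}$, consistent estimation is possible for $\alpha^*>0$ and impossible for $\alpha^*<0$.

**Remark 2.** The library is exponentially large, so Theorem 3 describes the information in the data and is not a practical algorithm. The model includes sparse PCA problems for which there is evidence of computational hardness (Berthet and Rigollet, 2013). Theorem 2 also applies to small libraries, such as a path of penalized estimates.

### 4.3 Adaptation to the loading law

**Proposition 1.** *Fix $C_1\ge1$. Let $\mathcal G$ consist of the laws in Assumption 2 that are mixtures of at most $C_1$ laws of the following form: $b=Ub^*$, where $\|U\|\le C_1$, $b^*\in[-1,1]^s$ with $s\le C_1$, and the coordinates of $b^*$ split into independent groups of size at most two. Then $\mathcal G$ is admissible.*

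The matrices, the mixture weights and the laws of the groups are all unknown. For $r\le2$ and $C_1\ge C_0$, the class contains every law in Assumption 2. For general $r$, it allows independent structural loadings of any shape under an unknown oblique rotation. The mixture components allow overlapping and hierarchical supports.

**Proposition 2.** *Let $\tau<1$, $\tau(r-1)>8$ and $0<\alpha<(1-\tau)/2$. In the white Gaussian model, no estimator is consistent uniformly over all laws in Assumption 2 with $\lambda_{\min}(J)\ge N^\alpha/2$.*

### 4.4 The value of sparsity

**Proposition 3.** *Let Assumption 2 hold.*

*(a) If $\Lambda$ is nonsingular, then $\Lambda^{-1}\preceq J^{-1}\preceq\Lambda^{-1}+(N/T)\Lambda^{-2}$.*

*(b) Let $b=Ub^*$ with $\|U\|+\|U^{-1}\|\lesssim1$. Suppose that the $b_k^*$ are independent with mean zero, that $\mathbb P(b_k^*\ne0)=N^{\alpha_k-1}$ with $\alpha_k\in(0,1]$, and that nonzero values of $|b_k^*|$ lie between two positive constants. Then $J\succeq(1-O(1/T))\Lambda$.*

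*(c) Let $r=1$, $\gamma\in(0,1)$ and $\rho>0$. Suppose that $b$ takes each of the values $\pm(2\rho L/T)^{1/2}$ with probability $N^{-\gamma}/2$, and is zero otherwise. Then $J=N^{1-\tau-\psi+o(1)}$, where*

$$\psi=\begin{cases}2\gamma-2\rho,&\rho\le\gamma/3,\\(\gamma+\rho)^2/(4\rho),&\gamma/3\le\rho\le\gamma,\\\gamma,&\rho\ge\gamma.\end{cases}$$

If $\alpha_r>0$ and $\alpha_r+\tau>1$, part (a) shows that the minimax error is $(1+o(1))a'\Lambda^{-1}a$, whatever the shape of $G$. No knowledge of $G$ is needed in this region, for any $r$. Indeed, apply Theorem 2 to the library of all matrices with entries in $\omega^4\mathbb Z\cap[-C_0,C_0]$. Then $K\asymp\max(T,NL)$ and $\eta^2=o(N^{\alpha_r})$. One candidate is within $o(1)$ of $B$, and $B'B\succeq(1-o(1))\Lambda$ w.h.p. by Chebyshev's inequality.

Part (b) is a random-loading version of the UY model, with sparsity in an arbitrary rotation. There the error $a'\Lambda^{-1}a$ is attainable for all $\alpha_r>0$ and $\tau>0$.

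In part (c), the eigenvalue exponent is $\alpha=1-\gamma-\tau$ for every $\rho$. As $\rho$ increases, the exponent of $J$ moves continuously from $2\alpha+\tau-1$ to $\alpha$. This is the whole range that part (a) permits.

## 5 Conclusion

For i.i.d. bounded loadings, the effective strength matrix $J$ determines whether weak factors can be estimated, up to a polylogarithmic margin. Above that margin it also gives the exact minimax error under dependent noise. Sparse and dense designs are special cases of this one formula. Natural next questions are the behavior inside the margin, the extent of adaptation for $r\ge3$, and the analogue of $J$ for polynomial-time estimators.

# Supplementary Material

## A Proofs of the Main Results

The lemmas and their notation are in Section B.

### A.1 Proof of Theorem 1

By conditioning, we may assume that the estimator is not randomized.

*Step 1: the score.* Let $x_i,e_i\in\mathbb R^T$ be the $i$th columns of $X$ and $E$. The gradient in $F$ of the log joint density of $(F,X)$ is

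$$S=-F+\sum_{i=1}^Ns_i,\qquad s_i=\mathbb E[e_ib_i'\mid F,x_i].$$

Given $F$, the $s_i$ are i.i.d. with mean zero. We claim that, for all $c\in\mathbb R^r$,

$$\mathbb E\|Sc\|^2\le(1+o(1))\,T\,c'(I+J)c.\tag{A.1}$$

Take $\|c\|=1$ and condition on $F$. Use the notation of Section B with $\theta=(F'F)^{1/2}b_i$, $\zeta=c'b_i$, and $y=(F'F)^{-1/2}F'x_i=\theta+z$. The vector $(I-P_F)e_i=(I-P_F)x_i$ is independent of $(b_i,y)$. Hence

$$s_ic=(I-P_F)e_i\,m(y)+F(F'F)^{-1/2}\,\mathbb E[z\zeta\mid y],\qquad \mathbb E[z\zeta\mid y]=-\nabla q(y)/p(y).$$

The two terms are orthogonal.

Suppose that $F'F\preceq sI$, where $s=(1+1/M)T$. Apply Lemma 1 on $\{y\in\mathcal Y\}$, and the Jensen and Cauchy–Schwarz inequalities on the complement. This gives

$$\mathbb E(\|s_ic\|^2\mid F)\le(T+CL^{2r+5})\,\mathcal I+C\omega.$$

The observation $y$ can be generated from $\sqrt s\,b_i+z$ by a linear map and additional independent Gaussian noise. By Lemma 2, therefore,

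$$N\mathcal I\le c'J(s)c\le(1+o(1))c'Jc+o(1).$$

The event $F'F\preceq sI$ fails with probability at most $\exp(-T/(CM^2))$, and we always have $\mathbb E(\|s_ic\|^2\mid F)\le C_0^2T$. Since $\mathbb E\|Fc\|^2=T$, (A.1) follows.

*Step 2: integration by parts.* Put $c=(I+J)^{-1}a$ and $d=a'c=c'(I+J)c$. Let $h=(I-P_{\widehat F})Fa$, so that $\mathcal L=\mathcal L(a)=\|h\|^2/T$. Let $\chi:[0,\infty)\to[0,1]$ be smooth and eventually constant.

For fixed $X$, the vector field $F\mapsto\chi(\mathcal L)hc'$ has divergence

$$d\,\big[\chi(\mathcal L)\operatorname{tr}(I-P_{\widehat F})+2\mathcal L\chi'(\mathcal L)\big].$$

The joint density has Gaussian decay in $F$, so the expected divergence equals $-\mathbb E[\chi(\mathcal L)h'Sc]$. By Cauchy–Schwarz and (A.1),

$$\sqrt d\,\Big[(1-r/T)\,\mathbb E\chi(\mathcal L)-\frac2T\sup_x|x\chi'(x)|\Big]\le(1+o(1))\big(\mathbb E[\chi(\mathcal L)^2\mathcal L]\big)^{1/2}.$$

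Taking $\chi=1$ proves the first assertion.

For the second, choose $\chi=1$ on $[0,ud]$ and $\chi=0$ beyond $(1+T^{-1/2})ud$, with $|x\chi'(x)|\lesssim\sqrt T$. Then $\mathbb E\chi-o(1)\le(1+o(1))(u\,\mathbb E\chi)^{1/2}$. Thus $\mathbb P(\mathcal L\le ud)\le\mathbb E\chi\le u+o(1)$. ∎

### A.2 Proof of Theorem 2

By Lemma 4(a), we may work with $X=FB'+\bar E$. Restrict attention to the event in Lemma 4(d). All independence statements below are conditional on $(F,B)$.

*Step 1: the selected space.* Fix $j$ and write $v=v(j)$. The matrix $\bar E_v$ is independent of $\mathcal W_j$. At most $\exp(2L^3K)$ subspaces are spanned by $\lceil L^3\rceil$ or fewer candidates. By Lemma 4(c) and a union bound, w.h.p., for all $j$ and all these subspaces,

$$n^{-1/2}\|\bar E_vP_{\mathcal S}\|\le C(L^3K/n)^{1/2}\le\eta/8.\tag{A.2}$$

Suppose that (3) holds, and put $a=n^{-1/2}F_v'u$, so that $\|a\|\le2$. By (A.2),

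$$\|P_WBa\|\ge(1+L^{-1})\|P_{\mathcal S}Ba\|+\eta/2.$$

Let $S$ and $S^+$ be the values of $B'P_{\mathcal S}B$ before and after the addition. Then $S^+\succeq S$. Since $\eta\ge L^2$, we also have $a'(I+S^+)a\ge(1+L^{-1})a'(I+S)a$, with $a\ne0$. Consequently,

$$\det(I+S^+)\ge(1+L^{-1})\det(I+S).$$

The determinant never exceeds $(1+C_0^2N)^r$. So there are only $O(L^2)$ additions, and the procedure stops because (3) has no solution.

For any unit $a$, there is a unit $u$ with $n^{-1/2}F_v'u=sa$ for some $s\ge1/2$. The failure of (3) and the bound (A.2) then give

$$\|P_WBa\|\le(1+L^{-1})\|P_jBa\|+3\eta\qquad\text{for all }W\in\mathcal W_j.$$

By the hypotheses of the theorem, w.h.p.,

$$B'P_jB\succeq(1-o(1))J_0\qquad\text{for all }j.\tag{A.3}$$

*Step 2: the common rotation.* The projector $P_j$ has rank $O(L^3)$ and is independent of $(\bar E_1,\bar E_j)$. By Lemma 4(c), w.h.p., for all $j$,

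$$\|\bar E_jP_j\|^2\le(1+o(1))n,\qquad\|\bar E_1P_j\|\lesssim\sqrt n,\qquad\|P_{F_1}\bar E_1P_j\|\lesssim L^2.\tag{A.4}$$

Write $\mu=\lambda_{\min}(J_0)\to\infty$. By (A.3) and (A.4), the $r$th singular value of $X_1P_1$ is $\gtrsim\sqrt{n\mu}$. Also $\|(I-P_{F_1})X_1P_1\|\lesssim\sqrt n$. Hence $\|(I-P_{F_1})Z\|\lesssim\sqrt{n/\mu}$, and all singular values of $H=F_1'Z/n$ are $1+o(1)$.

Now $\widehat B=BH+\bar E_1'Z/n$. Splitting $Z$ along $P_{F_1}$ and using (A.4), we obtain

$$\|P_j\bar E_1'Z/n\|\lesssim L^2n^{-1/2}+\mu^{-1/2}=o(1).$$

Thus $\widetilde B_j:=P_j\widehat BH^{-1}=P_jB+\Delta_j$, with $\max_j\|\Delta_j\|=o(1)$. By (A.3), $\widetilde B_j'\widetilde B_j\succeq(1-o(1))J_0$.

*Step 3: the loss.* Put $g_j=\widetilde B_j(\widetilde B_j'\widetilde B_j)^{-1}a$. For $t$ in block $j$, (4) gives the identity

$$a'(H\hat f_t-f_t)=g_j'(\bar e_t-\Delta_jf_t).$$

We have $P_jg_j=g_j$ and $\|g_j\|^2\le(1+o(1))a'J_0^{-1}a$. The sum of squares over block $j$ is therefore at most

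$$\big(\|\bar E_jP_j\|+\|F_j\|\|\Delta_j\|\big)^2\|g_j\|^2\le(1+o(1))\,n\,a'J_0^{-1}a.$$

Sum over $j$ and use $\mathcal L(a)\le T^{-1}\|\widehat FH'a-Fa\|^2$. ∎

### A.3 Proof of Theorem 3

Here $\eta^2\asymp L^{2r+14}=o(\lambda_{\min}(J))$. By Lemma 2, $J_\kappa:=J(\kappa^2)\succeq(1-o(1))J$. By Theorem 2, it suffices to show that w.h.p. each library contains some $W$ with $B'P_WB\succeq(1-o(1))J_\kappa$.

We again work with $\bar E$. Condition on $F$ in the event of Lemma 4(d), fix $j$, and write $A=A(j)$ and $c=c(j)$.

*Step 1: an ideal candidate.* Let $V=\kappa F_A(F_A'F_A)^{-1}$, and let $Q$ be an orthonormal basis for the columns of $F_c$. Since $F_A'F_A\succeq T(1-13/M)I$, we have $V'V\preceq(1-7/M)I$. The rows of $V$ have norm $O(L/\sqrt T)$.

The residual $\hat e_i=(I-QQ')\bar e_{c,i}$ does not involve $B$. Let $\gamma_i$ be the autocovariance function of $\bar e_{ti}$, and let $\Gamma_i$ be the covariance matrix of $\bar e_{A,i}$. By Lemma 4(b) and the Hoeffding and Hanson–Wright inequalities, the following hold for all $i$ and all $\ell\le T^{1/8}$, with probability $1-O(1/N)$:

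$$\|Q'\bar e_{c,i}\|\lesssim\sqrt L,\qquad\|\bar e_{c,i}\|\lesssim\sqrt n,\qquad\Big|n^{-1}\sum_t\bar e_{ti}\bar e_{t+\ell,i}-\gamma_i(\ell)\Big|\lesssim\sqrt{L/n}.$$

The sum is over pairs of periods in block $c$. These bounds imply $|\hat\gamma_i(\ell)-\gamma_i(\ell)|\lesssim\sqrt{L/n}$. Since $|\gamma_i(\ell)|\lesssim(1+\ell)^{-\nu-2}$, bounding the spectral norm by absolute row sums gives

$$\max_i\|\widehat\Gamma_i-\Gamma_i\|\lesssim T^{1/8}\sqrt{L/n}+T^{-(\nu+1)/8}\lesssim T^{-1/4}.$$

Condition also on a value of $\bar E_c$ for which this holds. The joint law of $(B,\bar E_A,\xi)$ is unchanged. Formula (6) becomes

$$y_i=\kappa b_i+Z_i,\qquad Z_i=\sum_kA_{ik}\varepsilon_k+R_i\xi_i.$$

Here the $\varepsilon_k$ are the independent variables of Lemma 4(b) that enter $\bar E_A$. The vectors $A_{ik}\in\mathbb R^r$ and the matrices $R_i=(I-V'\widehat\Gamma_iV)^{1/2}$ are nonrandom, and

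$$R_i^2\succeq I/M,\qquad\|\operatorname{Cov}Z_i-I\|\lesssim T^{-1/4},\qquad\|A_{ik}\|\lesssim L/\sqrt T.$$

The last bound uses $\sum_\ell\|\Phi_\ell\|\lesssim1$. So Lemma 3 applies to each $Z_i$. The stacked matrix $(A_{ik})$ has spectral norm $O(1)$. In particular, $\sum_i\|A_{ik}\|^2\lesssim1$ and $\sum_k\|A_{ik}\|^2\lesssim1$.

Let $W$ have rows $m_G(y_i)'$. We will show that, with probability $1-o(1/M)$,

$$J_\kappa^{-1/2}W'BJ_\kappa^{-1/2}=I+O(L^{-1}),\qquad J_\kappa^{-1/2}W'WJ_\kappa^{-1/2}=I+O(L^{-1}).\tag{A.5}$$

Let $a$ and $\tilde a$ belong to an orthonormal eigenbasis of $J_\kappa$, with eigenvalues $\lambda$ and $\tilde\lambda$. Use Section B with $\theta=\kappa b$ and $\zeta=a'b$, so that $m=a'm_G$ and $\mathcal I=\lambda/N$. Put $\tilde m=\tilde a'm_G$. Both $a'W'B\tilde a$ and $a'W'W\tilde a$ have the form

$$U=\sum_ig_i(y_i),\qquad\text{with } g_i=(\tilde a'b_i)\,m\ \text{ or }\ g_i=m\tilde m.$$

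*Step 2: the mean.* In the first case, apply (B.2) with $\tilde a'b$ in place of $\zeta$ and $g=m$. In the second, apply (B.3) with $g=m\tilde m$. Both give

$$\mathbb EU=a'J_\kappa\tilde a+O\big(T^{-1/5}(\lambda\tilde\lambda)^{1/2}\big).$$

*Step 3: the variance.* The Efron–Stein inequality bounds $\operatorname{Var}U$ by the sum of the mean squared changes caused by resampling each independent input.

Resampling $(b_i,\xi_i)$ changes only one summand. By (B.3), these inputs contribute $O(\lambda)$ in total.

Resampling $\varepsilon_k$ shifts every $y_i$ by $A_{ik}d_k$, where $d_k$ is sub-Gaussian. Since $|U|\lesssim N$ and there are $O(NT)$ indices $k$, the events $|d_k|>L$ contribute $o(1)$ in total. When $|d_k|\le L$, each shifted point stays in the cube $\mathcal Q(y_i)$. Let $\bar g_i$ be the largest absolute first or second partial derivative of $g_i$ on that cube. By Taylor's formula, the change in $U$ is at most a constant times

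$$L\Big|\sum_i\nabla g_i(y_i)'A_{ik}\Big|+L^2\sum_i\bar g_i\|A_{ik}\|^2.$$

Square this and sum over $k$. The first term gives $O(L^2\sum_i\bar g_i^2)$ by the spectral norm bound. For the second,

$$\sum_k\Big(\sum_i\bar g_i\|A_{ik}\|^2\Big)^2\le\sum_k\Big(\sum_i\|A_{ik}\|^2\Big)\Big(\sum_i\bar g_i^2\|A_{ik}\|^2\Big)\lesssim\sum_i\bar g_i^2.$$

By Lemma 1(a,b) and the product rule,

$$\bar g_i\lesssim L\,\bar m_2(y_i)\,1\{y_i\in\mathcal Y\}+T\,1\{y_i\notin\mathcal Y\}.$$

Lemma 1 and (B.3) give $\mathbb P(y_i\notin\mathcal Y)\lesssim\omega$ and $\mathbb E\bar g_i^2\lesssim L^{2r+12}\mathcal I+T^2\omega$. Altogether, $\operatorname{Var}U\lesssim L^{2r+16}\lambda$. By Chebyshev's inequality and (7),

$$\mathbb P\big(|U-\mathbb EU|>L^{-1}(\lambda\tilde\lambda)^{1/2}\big)\lesssim L^{2r+18}/\tilde\lambda\lesssim L^{-2r-7}=o(1/M).$$

This proves (A.5). By a union bound, (A.5) holds for all $j$ w.h.p.

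*Step 4: rounding.* W.h.p., $\max_{t,i}|x_{ti}|\le L^2$, and $y_i\in\mathcal Y$ for all $i$ and $j$. Round $V$ and $Q$ to the grid. This changes $V'x_{A,i}$ and $V'\widehat\Gamma_iV$ by $O(\omega^4T^2)$. The matrix square root is Hölder continuous of order $1/2$, so $y_i$ moves to some $\tilde y_i$ with $\|\tilde y_i-y_i\|\lesssim\omega$.

Choose $G'$ as in (5). On $\mathcal Y$ we have

$$m_{G'}-m_G=\frac{q_{G'}-q_G+m_{G'}(p_G-p_{G'})}{p_G}=O(\omega).$$

By Lemma 1(a), $m_{G'}$ has Lipschitz constant $O(\sqrt T)$. The library element $\widetilde W$ with rows $m_{G'}(\tilde y_i)'$ therefore satisfies $\|\widetilde W-W\|\lesssim\omega\sqrt{NT}$. Since $\|B\|$ and $\|W\|$ are $O(\sqrt N)$, (A.5) also holds for $\widetilde W$. Hence

$$B'P_{\widetilde W}B=B'\widetilde W(\widetilde W'\widetilde W)^{-1}\widetilde W'B\succeq(1-O(L^{-1}))J_\kappa.\qquad∎$$

### A.4 Proof of Proposition 1

Consider one mixture component and one group of two coordinates. A group of one is treated in the same way. Hold the other coordinates fixed.

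As functions of the group, $\phi(y-\kappa Ub^*)$ and $Ub^*\phi(y-\kappa Ub^*)$ are entire. Uniformly in $y$, they are bounded on complex polydiscs of radius $T^{-1/2}$ centered in $[-1,1]^2$. Divide $[-1,1]^2$ into $O(T)$ squares of side at most $T^{-1/2}$. By Cauchy's estimates, on each square these functions are within $O(d2^{-d})$ of polynomials of degree $d$. For $d=\lceil CL\rceil$ with $C$ large, this error is $o(\omega p_0)$.

By Carathéodory's theorem, the law of the group on each square can be replaced by a measure on that square with $O(d^2)$ atoms and the same moments up to degree $d$. Do this for one group at a time, and for each component. The functions $p_G$ and $q_G$ change by $o(\omega p_0)$, uniformly in $y$.

Apart from a bounded number of discrete choices, the new law is described by $O(TL^2)$ bounded real parameters. Its functions $p$ and $q$ are Lipschitz in those parameters, with a constant that is polynomial in $N$. Partition the parameter space into cubes of side $N^{-C'}$, with $C'$ large, and keep one member of $\mathcal G$ for each occupied cube. This gives (5) with $\log|\mathcal G_0|\lesssim TL^3$. ∎

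### A.5 Proof of Proposition 2

Let $\mathcal D=\{g\in T^{-1/4}\mathbb Z^{r-1}:0<\|g\|\le1\}$. Since $\tau(r-1)>8$, we have $N^2/|\mathcal D|\to0$. Put $h=N^{(\alpha-1)/2}$. For an even function $s:\mathcal D\to\{-1,1\}$, let $G_s$ be the law of $(g,hs(g))$ with $g$ uniform on $\mathcal D$.

Under $G_s$, rounding the first $r-1$ coordinates of $y/\sqrt T$ recovers $g$, and hence $b$, except with probability $O(e^{-\sqrt T/8})$. Thus $J=\Lambda+o(1)$. Since $s$ is even, $\Lambda$ is block diagonal, with smallest eigenvalue $N^\alpha$. So each $G_s$ belongs to the class in the statement.

Now draw $s$ uniformly among even sign functions. With probability $1-o(1)$, no two of $g_1,\dots,g_N$ agree up to sign, and then the $s(g_i)$ are independent fair signs. The law of $(F,X)$, averaged over $s$, is therefore within $o(1)$ in total variation of its law under $G_*$, where $G_*$ has an independent last coordinate $\pm h$.

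Under $G_*$, the matrix $J$ is block diagonal, and

$$J_{rr}=Nh^2\,\mathbb E\tanh^2(\sqrt Thy_r)\le NTh^4(1+Th^2)\to0.$$

Let $a$ be the last coordinate vector. By Theorem 1, every estimator has $\mathbb P(\mathcal L(a)>1/3)\ge1/2-o(1)$ under $G_*$. The same is then true under some $G_s$. ∎

### A.6 Proof of Proposition 3

The posterior mean minimizes the mean squared error matrix. For every function $\hat b(y)$, therefore,

$$\Lambda-N\,\mathbb E(\hat b-b)(\hat b-b)'\preceq J\preceq\Lambda.$$

(a) The best linear $\hat b$ gives $J\succeq\Lambda(\Lambda+(N/T)I)^{-1}\Lambda$. Invert both bounds.

(b) Hard-threshold each coordinate of $U^{-1}y/\sqrt T$ at half the smallest nonzero magnitude. Coordinate $k$ then has mean squared error $O(N^{\alpha_k-1}/T+e^{-T/C})=O(N^{\alpha_k-1}/T)$. A positive semidefinite $r\times r$ matrix is at most $r$ times its diagonal. Hence

$$\Lambda-J\preceq CT^{-1}U\operatorname{diag}(N^{\alpha_k})U'\preceq C'\Lambda/T.$$

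(c) Put $\mu=\sqrt{2\rho L}$ and $\pi=N^{-\gamma}$. Then $J=(2N/T)\int_0^\infty q^2/p$, where, for $y\ge0$,

$$q(y)=\tfrac12\pi\mu\,\phi(y-\mu)(1-e^{-2\mu y}),\qquad p(y)\asymp\max\{\phi(y),\pi\phi(y-\mu)\}.$$

Substitute $y=x\sqrt{2L}$. By Laplace's method, the integral is $N^{-\psi+o(1)}$, with

$$\psi=\min_{x\ge0}\max\big\{2\gamma+2(x-\sqrt\rho)^2-x^2,\ \gamma+(x-\sqrt\rho)^2\big\}.$$

The first expression is the larger one for $x<x_*=(\gamma+\rho)/(2\sqrt\rho)$, and the second for $x>x_*$. In the three stated cases, the minimum is at $2\sqrt\rho$, $x_*$ and $\sqrt\rho$, respectively. ∎

## B Related Lemmas and the Proofs

Let $(\theta,\zeta)\in\mathbb R^r\times\mathbb R$ be random, with $\|\theta\|\le2C_0\sqrt T$ and $|\zeta|\le C_0$. Let $z\sim N(0,I_r)$ be independent of them. Define

$$p(y)=\mathbb E\phi(y-\theta),\qquad q(y)=\mathbb E[\zeta\phi(y-\theta)],\qquad m=q/p,\qquad\mathcal I=\int m^2p.$$

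Let $\mathcal Y=\{y:p(y)\ge p_0\}$, $\delta=L^{-1/2}$ and $\mathcal Q(y)=y+[-\delta,\delta]^r$. For a fixed integer $k$, put

$$\bar m_k(y)=\max_{|\beta|\le k}\ \sup_{\mathcal Q(y)}\big(|D^\beta q|/p+|D^\beta m|\big).$$

**Lemma 1 (Reverse Poincaré inequality).** *The following hold, with constants that may depend on $k$.*

*(a) $\mathbb P(\theta+z\notin\mathcal Y)\lesssim\omega^2$. Everywhere, $|D^\beta m|\lesssim T^{|\beta|/2}$ for $|\beta|\le2$.*

*(b) For $y\in\mathcal Y$ and $|\beta|\le k$, we have $p\asymp p(y)$ and $|D^\beta p|+|D^\beta q|\lesssim L^{|\beta|/2}p$ on $\mathcal Q(y)$. Moreover, $\bar m_k(y)\lesssim L^{k/2}$.*

*(c) $\int_{\mathcal Y}\bar m_k^2\,p\lesssim L^{2r+5k}\,\mathcal I+\omega$.*

*Proof.* (a) The probability is at most $Cp_0T^{r/2}+\mathbb P(\|z\|>\sqrt T)$. The derivatives of $m$ are posterior joint cumulants of $\zeta$ and coordinates of $\theta$, which gives the second claim.

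(b) Let $R=C\sqrt L$, with $C$ so large that $|D^\beta\phi(x)|\le p_0/N$ for $\|x\|\ge R/2$. Values of $\theta$ with $\|y-\theta\|>R$ then contribute $O(p_0/N)$ to $p$, $q$ and their derivatives on $\mathcal Q(y)$. For the other values and $x\in\mathcal Q(y)$, we have $\phi(x-\theta)\asymp\phi(y-\theta)$ because $R\delta\lesssim1$. Also $|D^\beta\phi(x-\theta)|\lesssim R^{|\beta|}\phi(x-\theta)$. This proves the first two claims.

The derivative $D^\beta m$ is a fixed linear combination of terms

$$\frac{D^{\beta_0}q}{p}\prod_{l\ge1}\frac{D^{\beta_l}p}{p},\qquad\sum_{l\ge0}\beta_l=\beta.\tag{B.1}$$

This gives the bound on $\bar m_k$.

(c) The function $q$ is entire, and it is bounded by a constant when all imaginary parts are at most one in absolute value. By Cauchy's estimates, its Taylor coefficients at any real point are $O(1)$. Let $\Pi$ be its Taylor polynomial at $y$ of degree $d=\lceil L\rceil$. On $\mathcal Q(y)$, the difference $q-\Pi$ and its derivatives up to order $k$ are $O(\epsilon)$, where $\epsilon=(2\delta)^{d-k}$. This is smaller than every negative power of $N$.

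Markov's polynomial inequality and expansion in products of Legendre polynomials give, respectively,

$$\sup_{\mathcal Q(y)}|D^\beta\Pi|\le(d^2/\delta)^{|\beta|}\sup_{\mathcal Q(y)}|\Pi|,\qquad\sup_{\mathcal Q(y)}\Pi^2\le\frac{(d+1)^{2r}}{(2\delta)^r}\int_{\mathcal Q(y)}\Pi^2.$$

Combine these bounds with (b) and (B.1). For $y\in\mathcal Y$, we get

$$\bar m_k(y)^2p(y)\lesssim\frac{L^{2r+5k}}{(2\delta)^r}\int_{\mathcal Q(y)}\frac{q^2}p+L^{2r+5k}\,\frac{\epsilon^2}{p_0^2}\,p(y).$$

Integrate over $y\in\mathcal Y$ and use Fubini's theorem. ∎

**Lemma 2.** *Let Assumption 2 hold. If $T/2\le s'\le s\le2T$ and $s-s'\lesssim T/M$, then*

$$(1-O(L^{-1}))J(s)-o(1)I\preceq J(s')\preceq J(s).$$

*Proof.* For a unit vector $a$, take $\theta=\sqrt s\,b$, $\zeta=a'b$ and $y=\theta+z$. Let $y'=y+h\xi$, where $h^2=s/s'-1\lesssim1/M$ and $\xi$ is an independent standard normal vector. After rescaling, $y'$ is the observation that defines $J(s')$. Since $\mathbb E[\zeta\mid y']=\mathbb E[m(y)\mid y']$,

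$$N^{-1}a'(J(s)-J(s'))a=\mathbb E\big(m(y)-\mathbb E[m(y)\mid y']\big)^2\le\mathbb E\big(m(y)-m(y')\big)^2.$$

Except with probability $O(\omega)$, we have $y\in\mathcal Y$ and $h\|\xi\|\le\delta$. In that case $|m(y)-m(y')|\lesssim h\|\xi\|\bar m_1(y)$. By Lemma 1(c), the last expectation is $O(M^{-1}L^{2r+5}\mathcal I+\omega)$. ∎

**Lemma 3.** *Let $Z=\sum_kA_k\varepsilon_k+R\xi$ be independent of $(\theta,\zeta)$. Here the $\varepsilon_k$ are finitely many independent standard variables, $\xi\sim N(0,I_r)$ is independent of them, and $R$ is symmetric. Suppose that $\max_k\|A_k\|\lesssim L/\sqrt T$, $R^2\succeq I/M$ and $\|\operatorname{Cov}Z-I\|\lesssim T^{-1/4}$. Then, for every bounded measurable $g$,*

$$\Big|\mathbb E[\zeta g(\theta+Z)]-\int gq\Big|\lesssim T^{-1/5}\Big(\int g^2p\Big)^{1/2}(\mathcal I+\omega)^{1/2}+\omega\|g\|_\infty,\tag{B.2}$$

$$\Big|\mathbb Eg(\theta+Z)-\int gp\Big|\lesssim T^{-1/5}\int|g|p+\omega\|g\|_\infty.\tag{B.3}$$

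*Proof.* We first derive an Edgeworth expansion for the density $f$ of $Z$. Let $\varphi$ be its characteristic function. Since $|\varphi(t)|\le e^{-\|t\|^2/(2M)}$, the region $\|t\|>ML$ contributes less than any negative power of $N$ to the Fourier inversion integral.

On $\|t\|\le ML$, we have $\max_k|t'A_k|\le T^{-1/3}$ and $\sum_k(t'A_k)^2\lesssim\|t\|^2$. The log characteristic functions of standard variables are analytic and uniformly bounded on a fixed complex disc. For any fixed $k_1\ge3$, Taylor expansion to order $k_1$ therefore gives

$$\log\varphi(t)=-\|t\|^2/2+\Pi(\mathrm it)+O(T^{-k_1/5}).$$

The polynomial $\Pi$ collects the covariance discrepancy and the cumulants of orders $3,\dots,k_1$. Its coefficients are real and $O(T^{-1/4})$, so $|\Pi(\mathrm it)|\lesssim T^{-1/5}$ in this region.

Expand $e^{\Pi}$ to order $k_1$ and invert the Fourier transform. For some fixed $k_2$,

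$$\sup_x\Big|f(x)-\phi(x)-\sum_{|\beta|\le k_2}c_\beta D^\beta\phi(x)\Big|\lesssim T^{-k_1/5},\qquad|c_\beta|\lesssim T^{-1/4}.$$

Each function in this expression has absolute integral $O(e^{-L^2/C})$ outside the ball of radius $L$. For $k_1$ large enough, the error is thus $O(\omega)$ in $L^1(\mathbb R^r)$. It follows that

$$\mathbb E[\zeta g(\theta+Z)]=\int gq+\sum_\beta c_\beta\int gD^\beta q+O(\omega\|g\|_\infty).$$

By Cauchy–Schwarz and Lemma 1(a),

$$\int_{\mathcal Y^c}|D^\beta q|\lesssim\mathbb E\big[(1+\|z\|)^{k_2}\,1\{\theta+z\notin\mathcal Y\}\big]\lesssim\omega.$$

On $\mathcal Y$, use $|D^\beta q|\le\bar m_{k_2}p$, Cauchy–Schwarz, and Lemma 1(c). The factor $T^{-1/4}$ absorbs the powers of $L$, which gives (B.2). For (B.3), take $\zeta=1$ and use Lemma 1(b) on $\mathcal Y$. ∎

**Lemma 4.** *Let Assumptions 1 and 3 hold, and let $\Xi/T$ be the noise added in Section 3. Let $\bar E$ have rows $\bar e_t'$, where $\bar e_t=\sum_{\ell<n}\Phi_\ell\varepsilon_{t-\ell}+\Xi_t/T$.*

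*(a) The laws of $(F,B,FB'+E+\Xi/T)$ and $(F,B,FB'+\bar E)$ are at total variation distance $o(1)$.*

*(b) The matrix $\bar E$ is a linear image of $O(NT)$ independent standard variables, under a map of operator norm at most $1+O(1/T)$. Blocks at distance at least two depend on disjoint sets of these variables.*

*(c) For fixed subspaces $\mathcal S$ and $\mathcal T$ of dimensions $k$ and $l$, and for $x\ge1$, we have $\|P_{\mathcal T}\bar E_jP_{\mathcal S}\|\lesssim\sqrt{k+l+x}$ with probability at least $1-2e^{-x}$. If $k\lesssim L^3$, then $\|\bar E_jP_{\mathcal S}\|^2\le(1+o(1))n$ with probability $1-O(1/N)$.*

*(d) W.h.p., $\max_t\|f_t\|\le L$ and $\max_j\|F_j'F_j/n-I\|\le T^{-1/4}$.*

*Proof.* (a) Given $F$, $B$ and the innovations, both data matrices are Gaussian with covariance $T^{-2}I$. Their total variation distance is at most $T$ times the Frobenius distance between their means. The expectation of this bound is at most

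$$T\Big(NT\sum_{\ell\ge n}\|\Phi_\ell\|^2\Big)^{1/2}\lesssim\big(NT^{-2\nu}M^{2\nu+3}\big)^{1/2},$$

which tends to zero because $\tau\nu\ge1$.

(b) Truncation changes the transfer function by $O(n^{-\nu-1})=O(1/T)$. The remaining claims follow from the definition of $\bar E$.

(c) By (b), $u'\bar E_jw$ has sub-Gaussian norm $O(1)$ for unit vectors $u$ and $w$. A union bound over $1/4$-nets of the two unit spheres proves the first claim.

For the second, $\mathbb E\|\bar E_jw\|^2\le n+O(1)$. The Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1) gives

$$\mathbb P\big(\|\bar E_jw\|^2>(1+L^{-1})n\big)\le2\exp\big(-n/(CL^2)\big).$$

Take a union bound over an $L^{-1}$-net of the unit sphere of $\mathcal S$, which has at most $(3L)^k$ points.

(d) The $f_t$ have bounded sub-Gaussian norm, which gives the first bound. Each entry of $F_j'F_j/n-I$ has mean $O(1/n)$ and variance $O(1/n)$. Chebyshev's inequality and a union bound over the $M$ blocks give the second. ∎
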